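# Optimization over Chordal Subgraphs with Nearly Intact Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a chordal graph on $n$ vertices, with cliques and separators of any size. Let $\mathcal H_d$ consist of the chordal subgraphs $H$ with two properties: every maximal clique of $H$ is a maximal clique of $G$ less at most $d$ vertices, and every maximal clique of $G$ is complete in $H$ once at most $d$ of its vertices are set aside. We show that, for fixed $d$, any decomposable objective can be minimized over $\mathcal H_d$ with $O(n^{(d+1)^2})$ evaluations of its local terms and $n^{(d+1)^2+O(1)}$ operations. Unlike the theorem of Narasimhan and Bilmes, this result does not ask for a configuration space to be supplied, and the same algorithm covers all three of their applications. The number of evaluations is optimal for deterministic algorithms, up to a factor depending on $d$. Under the Strong Exponential Time Hypothesis the exponent of the running time is $(1+o(1))d^2$ as $d$ grows, even for Gaussian KL-divergence with a penalty per edge. If either condition defining $\mathcal H_d$ is dropped, the problem is NP-hard for some fixed $d\le 5$.

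## 1 Introduction and Preliminaries

When inference in a graphical model is too expensive, one remedy is to replace its chordal graph $G$ by a chordal subgraph $H$. The subgraph is chosen to balance the cost of inference against the distortion of the distribution. Edge removal [3] and backward selection [4] make this choice heuristically. Finding the best model of a given treewidth is NP-hard in general [5].

Narasimhan and Bilmes [1, 2] showed that exact optimization can be possible even when the separators of $G$ are large. Their main theorem [1, Theorem 6] gives a polynomial algorithm for a class of subgraphs, provided that the class comes with a configuration space having five properties. That space has to be designed for each class. They treat three cases:

- deleting a fixed total number of edges;
- passing from a $k$-tree to a $(k-1)$-tree, with an extension to $(k-d)$-trees stated without proof;
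- choosing among all chordal subgraphs when cliques have size $O(\sqrt{\log n})$.

The closest later result known to us is due to Włodarczyk [6], who solves chordal vertex deletion in time single-exponential in the treewidth. Algorithms that allow large cliques are known for induced subgraph and colouring problems on chordal and almost chordal graphs [7, 8]. These do not choose the edges inside a clique.

Here we replace the assumed configuration space by a condition on $H$ itself: its maximal cliques and those of $G$ must be within $d$ vertices of each other. The graph $G$ is an arbitrary chordal graph, and there is no bound on the total number of deleted edges. Theorem 8, the main result, minimizes any decomposable objective over this class in time $n^{(d+1)^2+O(1)}$ for fixed $d$.

It rests on Theorem 7. That theorem needs only a list of permitted subgraphs for each maximal clique of $G$, and it is polynomial when the lists have polynomial length and their members have $O(\log n)$ maximal cliques. The gain over [1] is in the classes that can be optimized. We have not tried to improve the fixed polynomial factors in its special cases.

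Two of our tools are borrowed. Lemma 1 is a form of Włodarczyk's gluing criterion [6]. We bound its rank by a number of maximal cliques instead of a number of vertices, which makes it usable on large separators. The pruning of tables by linear algebra is the method of representative sets [9, 10], whose use of exterior products goes back to Lovász [11].

Section 2 fixes notation, and Section 3 studies gluing along a separator. Section 4 defines the objectives and the subgraph classes. Section 5 gives the algorithm and its applications, and Section 6 proves the lower bounds.

## 2 Notation and Terminology

A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A *clique* is a possibly empty set of pairwise adjacent vertices. Subgraphs are spanning unless they are called induced. We write $N(C)$ for the set of vertices outside $C$ with a neighbour in $C$.

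A component $D$ of $F-Z$ is *full* if every vertex of $Z$ has a neighbour in $D$. The set $Z$ is a *minimal separator* of $F$ if there are at least two full components. Thus $\emptyset$ is a minimal separator of a disconnected graph. If $Z$ is inclusion-minimal among the sets separating $u$ from $v$, then $u$ and $v$ lie in different full components.

We use the following standard facts about chordal graphs (see [12] for background).

- **(F1)** Deleting vertices and contracting connected sets preserve chordality. A bipartite graph that is chordal is a forest.
- **(F2)** A vertex outside an induced path that is adjacent to both ends of the path is adjacent to all of it.
- **(F3)** Minimal separators are cliques. A chordal graph that is not complete has two non-adjacent *simplicial* vertices, meaning vertices whose neighbourhoods are cliques. Adding a simplicial vertex preserves chordality.
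- **(F4)** The maximal cliques are no more numerous than the vertices. They are the nodes of a *clique tree*, computable in polynomial time, in which the nodes containing any given vertex form a subtree. If each edge is labelled by the intersection of its ends, the labels are exactly the minimal separators.

We also use the Helly property: pairwise intersecting subtrees of a tree have a common node.

Let $\mathrm{mc}(F)$ be the set of maximal cliques of $F$, and $\mathrm{sep}(F)$ the multiset of labels of a clique tree. An induced subgraph of $F$ has at most $|\mathrm{mc}(F)|$ maximal cliques.

Throughout, $G=(V,E)$ is chordal, with $n$ vertices, $m$ maximal cliques and largest clique size $\omega$. We fix a rooted clique tree $T=(\mathcal K,\mathcal S)$ of $G$, with cliques $V_i$ for $i\in\mathcal K$ and labels $V_{ij}$ for $ij\in\mathcal S$. The *trace* of a subgraph $H$ on a set $S$ is $H[S]$.

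Let $P$ be a finite discrete or a nondegenerate Gaussian distribution on variables indexed by $V$. Write $h(C)$ for the entropy of the variables in $C$. For chordal $H$, the closest distribution $P_H$ that factors over $H$ is the product of the clique marginals divided by the product of the separator marginals. Hence

$$D(P\|P_H)=\sum_{K\in \mathrm{mc}(H)}h(K)-\sum_{Z\in\mathrm{sep}(H)}h(Z)-h(V).\tag{1}$$

## 3 Gluing along a separator

A separator of $G$ need not be complete in $H$, so two chordal graphs that agree on it can have a union that is not chordal. This section measures how much information is needed to detect that. We begin with the criterion of [6], and prove it in the form that we use.

**Lemma 1.** *Let $H$ be a graph, $S\subseteq V(H)$ and $F=H[S]$. Suppose that $F$ is chordal and that $H[S\cup C]$ is chordal for each component $C$ of $H-S$. For a minimal separator $Z$ of $F$, let $\Phi_Z$ be the bipartite graph whose nodes are the full components of $F-Z$ and the components of $H-S$, two nodes being adjacent when an edge of $H$ joins them. Then $H$ is chordal if and only if every $\Phi_Z$ is a forest.*

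*Proof.* Each $\Phi_Z$ is obtained from $H$ by vertex deletions and contractions, so necessity follows from (F1).

Suppose that $H$ is not chordal. Deleting a component of $H-S$ only shrinks the graphs $\Phi_Z$, so we may assume that $H-C$ is chordal for every such component $C$. A hole meets at least two components, say $C$ and $C'$.

Take a maximal arc $A$ of the hole that contains a vertex of $C'$ and avoids $C\cup N(C)$. The vertices $u,v$ next to its two ends lie in $N(C)\subseteq S$. The rest of the hole meets $C$, so $u$ and $v$ are distinct and non-adjacent. Let $Z$ be an inclusion-minimal set separating them in $F$, with full components $D_u\ni u$ and $D_v\ni v$.

Each $z\in Z$ lies on an induced $u$–$v$ path in $F[D_u\cup D_v\cup\{z\}]$. Contracting $C$ in $H[S\cup C]$ and applying (F2) gives $z\in N(C)$. Therefore $A$ avoids $Z$, and $D_u$ is connected to $D_v$ in $H-C-Z$.

In the chordal graph $H-C$, contract $D_u$ and $D_v$ to two vertices, and take a shortest path between them that avoids $Z$. By (F2), every vertex of $Z$ is adjacent to the whole path. So each interior vertex that lies in $S$ belongs to a full component of $F-Z$. The path therefore gives a walk from $D_u$ to $D_v$ in $\Phi_Z-C$. The node $C$ is adjacent to both, so $\Phi_Z$ has a cycle. □

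**Lemma 2.** *Let $F$ be a chordal graph with at most $c$ maximal cliques, where $c\ge1$. For a minimal separator $Z$, let $t_Z$ be the number of full components of $F-Z$. Then $\sum_Z(t_Z-1)\le c-1$.*

*Proof.* In a clique tree of $F$, the nodes containing $Z$ form a subtree $T_Z$. For a full component $D$, the nodes meeting $D$ also form a subtree. Since $Z$ is a clique and $D$ is full, the Helly property gives a node of $T_Z$ that meets $D$.

Delete from $T_Z$ the edges labelled exactly $Z$. Every remaining label contains a vertex outside $Z$. So, within each resulting subtree, all the sets $K\setminus Z$ lie in one component of $F-Z$. Hence at least $t_Z-1$ edges are labelled $Z$. The clique tree has at most $c-1$ edges. □

**Corollary 3.** *Let $F$ be as in Lemma 2, with vertex set $S$. There is a vector space $W$ over $\mathbb F_2$ of dimension at most $c-1$ with the following property. To each chordal graph $J$ with $J[S]=F$ we can assign, in time $2^{O(c)}|V(J)|^{O(1)}$, an element $\xi(J)$ of the exterior algebra $\bigwedge W$. For any two such graphs $J,U$ with $V(J)\cap V(U)=S$,*

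$$J\cup U\text{ is chordal}\iff \xi(J)\wedge\xi(U)\ne0 .$$

*Proof.* Take a unit vector $e_{Z,D}$ for each minimal separator $Z$ of $F$ and each full component $D$ of $F-Z$. Let $W$ be the span of the vectors $e_{Z,D}+e_{Z,D'}$. Its dimension is $\sum_Z(t_Z-1)\le c-1$.

For each $Z$ and each component $C$ of $J-S$, let $D_1,\dots,D_r$ be the full components adjacent to $C$, and list the vectors $e_{Z,D_1}+e_{Z,D_l}$ for $2\le l\le r$. Let $\xi(J)$ be the exterior product of all listed vectors, the empty product being $1$.

Form $\Phi_Z$ for $J\cup U$, and contract the edge $CD_1$ at every non-isolated node $C$. This neither creates nor destroys cycles, provided parallel edges are kept. The incidence vectors of the remaining edges are the vectors listed for $Z$ by $J$ and by $U$. Thus all $\Phi_Z$ are forests exactly when the combined list is linearly independent, that is, when its exterior product is nonzero. Now apply Lemma 1. □

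The algebra $\bigwedge W$ has dimension at most $2^{c-1}$, however large $S$ is.

## 4 Decomposable objective functions and nearly intact cliques

**Definition 1.** *A function $f$ on the chordal subgraphs of $G$ is* decomposable *if*

$$f(H)=\sum_{i\in\mathcal K}\varphi_i(H[V_i])+\sum_{K\in\mathrm{mc}(H)}\alpha(K),\tag{2}$$

*where each $\varphi_i$ is real-valued and $\alpha$ takes values in $\mathbb R\cup\{+\infty\}$.*

The recursion for objectives in [1], carried down to the maximal cliques, gives (2) with $\alpha=0$. The second sum lets us price or forbid maximal cliques of $H$.

Our algorithms access $f$ by evaluating $\varphi_i$ and $\alpha$. An evaluation, an addition and a comparison each count as one step. To minimize $f$ means to return a minimizer, or to report that there is no candidate of finite value.

**Lemma 4.** *Let $a$ and $b$ be set functions with values in $\mathbb R\cup\{+\infty\}$ and $\mathbb R$ respectively. Then*

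$$f(H)=\sum_{K\in\mathrm{mc}(H)}a(K)+\sum_{Z\in\mathrm{sep}(H)}b(Z)$$

*is decomposable. Each local term is computable from $O(n)$ values of $a$ and $b$.*

*Proof.* We use Möbius inversion over cliques, as in [5]. Write $b(C)=\sum_{C'\subseteq C}\mu(C')$. For chordal $F$ put

$$\hat b(F)=\sum_{K\in\mathrm{mc}(F)}b(K)-\sum_{Z\in\mathrm{sep}(F)}b(Z),$$

with $\hat b(F)=b(\emptyset)$ if $F$ has no vertices. The nodes of a clique tree that contain a given clique form a nonempty subtree, which has one more node than it has edges. So $\hat b(F)$ is the sum of $\mu(C)$ over all cliques $C$ of $F$. The same count in $T$ gives

$$\hat b(H)=\sum_{i\in\mathcal K}\hat b(H[V_i])-\sum_{ij\in\mathcal S}\hat b(H[V_{ij}]).$$

Now $f(H)=\sum_{K\in\mathrm{mc}(H)}(a+b)(K)-\hat b(H)$. Take $\alpha=a+b$, and absorb the term of each edge of $T$ into the term of its child end. □

The KL-divergence (1), any sum of edge weights, and the total size of the state spaces of the maximal cliques are therefore decomposable. So are their nonnegative linear combinations.

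**Definition 2.** *For $d\ge1$, the class $\mathcal H_d$ consists of the chordal subgraphs $H$ of $G$ that satisfy both of the following.*

- **(D1)** *Every maximal clique of $H$ is obtained from some $V_i$ by removing at most $d$ vertices.*
- **(D2)** *From every $V_i$, a clique of $H$ can be obtained by removing at most $d$ vertices.*

A trace $H[V_i]$ can lack many edges. A vertex set aside in (D2) may have few neighbours in $V_i$, because its maximal cliques may come from a distant part of $T$. Even so, the traces have short descriptions. Put

$$\mathcal D=\{V_j\setminus D:\ j\in\mathcal K,\ |D|\le d\}.$$

**Lemma 5.** *(a) A chordal graph $F$ with a clique $Q$ that omits at most $d$ of its vertices has at most $d+1$ maximal cliques.*

*(b) If $H\in\mathcal H_d$, then $H[V_i]$ is the union of the complete graphs on $Q,\ V_i\cap K_1,\dots,V_i\cap K_d$, for some $Q\subseteq V_i$ with $|V_i\setminus Q|\le d$ and some $K_1,\dots,K_d\in\mathcal D$.*

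*Proof.* (a) By (F3), as long as vertices outside $Q$ remain, one of them is simplicial. Remove them one at a time in this way. Let $C_x$ consist of $x$ and its neighbours at the moment when $x$ is removed. Each $C_x$ is a clique. Every clique of $F$ lies either in $Q$ or in $C_x$, where $x$ is its first vertex to be removed.

(b) Apply this to $F=H[V_i]$, with $Q$ given by (D2). Extend each $C_x$ to a maximal clique $K_x$ of $H$. By (D1), $K_x\in\mathcal D$. The sets $Q$ and $V_i\cap K_x$ are cliques of $F$ and cover its vertices and edges. If there are fewer than $d$ sets $K_x$, add copies of $Q\in\mathcal D$. □

## 5 Optimizing decomposable functions

Suppose that for each $i\in\mathcal K$ we have a list $\mathcal L_i$ of chordal graphs on $V_i$, each with at most $c$ maximal cliques. Let $L=\sum_i|\mathcal L_i|$. Let $\mathcal H(\mathcal L)$ be the class of chordal subgraphs $H$ with $H[V_i]\in\mathcal L_i$ for all $i$. We do not assume that list members which agree on their overlaps have a chordal union.

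**Definition 3.** *A* piece *is a pair $(R,S)$ of the following kind. The set $R$ is the node set of a subtree of $T$, and we write $V_R=\bigcup_{i\in R}V_i$. The* boundary *$S$ is contained in $V_i$ for some $i\in R$, and contains $V_R\cap V_j$ for every $j\notin R$.*

*A* partial solution *is a chordal subgraph $J$ of $G[V_R]$ with $J[V_i]\in\mathcal L_i$ for all $i\in R$. Its* cost *is*

$$\sum_{i\in R}\varphi_i(J[V_i])+\sum_{K\in\mathrm{mc}(J),\ K\not\subseteq S}\alpha(K).$$

*Its* configuration *consists of the trace $J[S]$, the set of maximal cliques of $J$ that lie in $S$, and the number $|E(J)|$.*

For a family $\mathcal J$ of partial solutions, define $\mathsf{prune}_S(\mathcal J)$ as follows. Within each configuration, scan the members in order of nondecreasing cost. Keep $J$ if $\xi(J)$, taken with respect to $S$, is outside the span of the vectors already kept in that configuration.

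A trace on $S$ has at most $c$ maximal cliques, so it occurs in at most $2^cn^2$ configurations. Hence at most $4^cn^2$ graphs are kept for each trace.

**Lemma 6.** *Let $(R,S)$ be a piece, and let $H\in\mathcal H(\mathcal L)$ satisfy $H[V_R]\in\mathcal J$. Then there is an $H'\in\mathcal H(\mathcal L)$ that agrees with $H$ on $(V\setminus V_R)\cup S$ and satisfies*

$$H'[V_R]\in\mathsf{prune}_S(\mathcal J),\qquad |E(H')|=|E(H)|,\qquad f(H')\le f(H).$$

*Proof.* Let $J=H[V_R]$ and $U=H[(V\setminus V_R)\cup S]$. No edge of $G$ joins $V_R\setminus S$ to $V\setminus V_R$, so $H=J\cup U$. By Corollary 3, $\xi(J)\wedge\xi(U)\ne0$.

The vector $\xi(J)$ is a sum of vectors $\xi(J')$ of kept graphs with the same configuration and no greater cost. By bilinearity, one of these has $\xi(J')\wedge\xi(U)\ne0$. Then $H'=J'\cup U$ is chordal. Each $V_j$ with $j\notin R$ lies in $V(U)$, so $H'\in\mathcal H(\mathcal L)$. Also $H'$ and $H$ have equally many edges.

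The maximal cliques of $J\cup U$ are of three kinds: those of $J$ not contained in $S$, those of $U$ not contained in $S$, and the subsets of $S$ that are maximal cliques of both. So $f(H)$ is the cost of $J$ plus a quantity determined by $U$ and the configuration of $J$. The same holds for $H'$, which gives $f(H')\le f(H)$. □

```
Algorithm 1: Optimizing over listed traces
  Data:   The rooted clique tree T, the lists L_i, and a decomposable f.
  Result: A best member of H(L) for each attainable number of edges.
  for each node i of T, children before parents, do
      table[i] <- L_i
      for each child j of i do
          X <- { J ∪ J' : J in table[i], J' in table[j],
                 J[V_ij] = J'[V_ij], and J ∪ J' is chordal }
          table[i] <- prune(X), with boundary V_i
      S <- V_ip if i has a parent p, and the empty set otherwise
      table[i] <- prune(table[i]), with boundary S
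  return the table of the root
```

**Theorem 7.** *Suppose that the lists have total length $L$ and that their members have at most $c$ maximal cliques. For every decomposable $f$ and every $e$, Algorithm 1 minimizes $f$ over the members of $\mathcal H(\mathcal L)$ with $e$ edges. It runs in time $2^{O(c)}L\,n^{O(1)}$.*

*Proof.* Regard every node $i$ as starting in its own piece $(\{i\},V_i)$, with table $\mathcal L_i$. Each step either merges the piece of a finished child into the piece of its parent, or shrinks a boundary. By (F4) the results are pieces, and their node sets always partition $\mathcal K$. In a merge, the two vertex sets meet exactly in $V_{ij}$, so each member of $X$ is a partial solution.

Suppose that $\mathcal H(\mathcal L)$ has a member with $e$ edges. We claim that, at all times, some optimal such member $H$ has its restriction to every current piece in the table of that piece. This is true at the start. In a merge, the restriction of $H$ to the new piece is the union of its two old restrictions, so it belongs to $X$. In a pruning step, Lemma 6 replaces $H$ by an optimal graph whose restriction survives, and leaves its restrictions to the other pieces unchanged. This proves the claim. At the end there is one piece, its boundary is empty, and cost equals $f$.

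Before a merge, $\mathsf{table}[i]$ has at most $4^cn^2|\mathcal L_i|$ members. Each agrees on $V_{ij}$ with at most $4^cn^2$ members of $\mathsf{table}[j]$, which we find by sorting on the trace. There are fewer than $n$ merges, so at most $16^cn^5L$ unions are formed.

Testing a union for chordality, computing its cost and its vector, and reducing the vector against those already kept take time $2^{O(c)}n^{O(1)}$. Sorting adds a factor $n^{O(1)}$, since there are at most $2^{n^2}$ graphs on $n$ vertices. □

We can now prove the main result. Put

$$\nu=\sum_{l\le d}\binom{\omega}{l},\qquad L_d=m\nu\cdot\min\{m\nu,\,2^\omega\}^{d}.$$

**Theorem 8.** *Let $G$ be any chordal graph, $d\ge1$, and $f$ decomposable. Then $f$ can be minimized over $\mathcal H_d$, with or without a prescribed number of edges, using at most $2L_d$ evaluations and time $2^{O(d)}L_d\,n^{O(1)}$. For fixed $d$ this is*

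$$O\big(n^{(d+1)^2}\big)\text{ evaluations and }O\big(n^{(d+1)^2+\kappa}\big)\text{ time},$$

*where $\kappa$ is an absolute constant.*

*Proof.* Let $\mathcal L_i$ consist of those unions described in Lemma 5(b) that are chordal and have vertex set $V_i$. There are at most $\nu$ choices of $Q$, and at most $\min\{m\nu,2^\omega\}$ distinct sets $V_i\cap K$ with $K\in\mathcal D$. So the lists have total length at most $L_d$, and they can be generated within the stated time. By Lemma 5(a) we may take $c=d+1$.

Redefine $\alpha(K)=+\infty$ for $K\notin\mathcal D$. This does not change $f$ on $\mathcal H_d$, and $\mathcal H_d\subseteq\mathcal H(\mathcal L)$ by Lemma 5(b). Conversely, each member of $\mathcal H(\mathcal L)$ satisfies (D2), and each member of finite value satisfies (D1). Now apply Theorem 7.

We evaluate $\varphi_i$ once on each member of $\mathcal L_i$, and $\alpha$ once on each member of $\mathcal D$. Finally, $m\nu=O(n^{d+1})$ for fixed $d$, and $L_d\le(m\nu)^{d+1}$. □

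The following three applications contain the three cases of [1].

### 5.1 Deleting up to $d$ edges from every clique

**Corollary 9.** *Fix $d$. Any decomposable $f$ can be minimized over the chordal subgraphs that lack at most $d$ edges of each $V_i$, with any prescribed total number of deletions. This takes $O(m\omega^{d+1})$ listed traces and time $\omega^{d+1}n^{O(1)}$.*

*Proof.* Consider the graph formed by the missing edges of a chordal trace. Two edges in different components of it would give a hole of length four in the trace. So it is connected, and has at most $d+1$ vertices. There are therefore $O(\omega^{d+1})$ possible traces on each $V_i$. Removing one end of each missing edge leaves a clique, so $c\le d+1$ by Lemma 5(a). Apply Theorem 7. □

In [1] the budget $d$ is shared by the whole graph, and $O(\omega^{2d})$ configurations are used at each node.

### 5.2 Optimal highly connected subgraphs

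**Corollary 10.** *Fix $d\ge0$, and let $G$ be any chordal graph with $\omega=k+1$, where $k>d$. Any decomposable $f$ can be minimized over all $(k-d)$-connected chordal subgraphs of $G$ in time $n^{(d+2)^2+O(1)}$.*

*Proof.* Let $H$ be such a subgraph. Its minimal separators have at least $k-d$ vertices, so by (F4) its maximal cliques have at least $k-d+1$. Each lies in some $V_i$, which gives (D1). If $G$ is complete, it also gives (D2).

Otherwise each $V_i$ contains a separator of $G$, and hence a minimal separator of $H$. This is a clique of $H$ that omits at most $d+1$ vertices of $V_i$. Thus $H\in\mathcal H_{d+1}$.

Add to $f$ a penalty $M$ for each member of $\mathrm{sep}(H)$ with fewer than $k-d$ vertices. By Lemma 4 the sum is decomposable. Choose $M$ larger than the difference between any two finite values of $f$ on $\mathcal H_{d+1}$. Such a bound can be computed from the local terms evaluated in Theorem 8. Then apply that theorem. □

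Forbidding cliques with more than $k-d+1$ vertices leaves exactly the spanning $(k-d)$-trees. The graph $G$ need not be a $k$-tree.

### 5.3 Trading complexity against distortion

By Lemma 4 and Theorem 8, for fixed $d$ and any chordal $G$ we can minimize

$$D(P\|P_H)+\lambda\cdot\mathrm{complexity}(H)$$

over $\mathcal H_d$ in polynomial time, given access to the entropies. Complexity may be the number of edges or the total size of the clique state spaces. A bound on treewidth can be imposed through $\alpha$.

For $d=\omega$, the class $\mathcal H_d$ contains every chordal subgraph, and the time is $2^{O(\omega^2)}n^{O(1)}$. This recovers the case $\omega=O(\sqrt{\log n})$.

## 6 Lower bounds

### 6.1 The number of evaluations

**Theorem 11.** *Fix $d\ge1$. For arbitrarily large $n$ there is a chordal graph on $n$ vertices on which every deterministic algorithm that minimizes all decomposable functions over $\mathcal H_d$, and accesses them only by evaluating local terms, needs $\Omega(n^{(d+1)^2})$ evaluations in the worst case.*

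*Proof.* Let $t\ge d$. Let $B$ be a clique divided into sets $X_1,\dots,X_d,Y,R$, each of size $t$, and let $R_l$ consist of the first $l$ vertices of $R$. Add the following pairwise non-adjacent *outer* vertices:

- $b_1,\dots,b_t$, each joined to all of $B$;
- $p_{i,l}$ for $1\le i\le d$ and $1\le l\le t$, joined to $B_{i,l}=X_i\cup Y\cup R_l$.

This graph $G$ is chordal, and $n=(2d+3)t$. Its maximal cliques are the closed neighbourhoods of the outer vertices.

Let $\theta$ specify, for each $i\le d$, a vertex $x_i\in X_i$, an index $l_i\le t$, and a set $D_i\subseteq Y$ of size $d$. Build $H_\theta$ from the clique $Q=B\setminus\{x_1,\dots,x_d\}$ as follows.

1. Join $x_i$ to $B_{i,l_i}\setminus(D_i\cup\{x_i\})$.
2. Join $p_{i,l_i}$ to $B_{i,l_i}\setminus D_i$, and every other $p_{i,l}$ to $B_{i,l}\setminus\{x_i\}$.
3. Join every $b_h$ to $Q$.

Each new vertex is joined to a clique, so $H_\theta$ is chordal. Its maximal cliques are again the closed neighbourhoods of the outer vertices, and each outer vertex has lost at most $d$ neighbours. Hence $H_\theta\in\mathcal H_d$.

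The trace $H_\theta[B]$ determines $\theta$. Indeed, $x_i$ is the only vertex of $X_i$ with a non-neighbour in $Y$, and its neighbours determine $D_i$ and $l_i$. So the $t$ cliques $B\cup\{b_h\}$ carry, in all,

$$t\left(t^2\binom td\right)^d=\Omega\big(n^{(d+1)^2}\big)$$

distinct traces of the graphs $H_\theta$.

Run the algorithm with all local terms equal to zero. Its output uses at most $t$ of these traces. If any of the others was not evaluated, change the value of that trace to $-1$. The output stays the same and is no longer optimal. □

### 6.2 Edge weights and Gaussian models

Theorem 11 uses arbitrary local terms. We next show that the exponent $d^2$ is also needed for simple explicit objectives. Grouping variables into blocks, with one vertex for each assignment to a block, is a standard device [15]. Write $w(H)=\sum_{e\in E(H)}w_e$.

**Lemma 12.** *Let $s,r,\ell\ge1$ and $q\ge2$. Let $\psi$ be a CNF formula with at most $sr\ell$ variables and with $|\psi|$ clauses, each of size at most $q$. We can construct a chordal graph $G$ with $n=O(q(sr2^\ell+|\psi|))$ vertices, integer edge weights of absolute value $n^{O(1)}$, and an integer $\tau$, all in time $n^{O(1)}$, such that:*

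*(a) if any chordal subgraph has weight at least $\tau$, then $\psi$ is satisfiable;*

*(b) if $\psi$ is satisfiable, then some chordal subgraph of weight $\tau$ satisfies (D1) with $d=r+1$ and (D2) with $d=s+q+1$.*

*Proof.* Add unused variables until there are $sr\ell$, and add the clause $y\vee\neg y$ for every variable $y$. Let $g$ be the resulting number of clauses. Divide the variables into $sr$ blocks of size $\ell$.

*The graph.* Take a set $X$ of $s$ vertices, and make each the *owner* of $r$ blocks. For each block take $2^\ell$ *block vertices*, one for each assignment to it. Let $A$ consist of all $b=sr2^\ell$ block vertices and further vertices $z_0,\dots,z_q$.

For each clause take a vertex $v$, and a vertex $u_j$ for its $j$th literal ($j\ge1$). Within the clause, let $x_j$ denote the owner of the block of that literal. Let $Y_j$ be the set of vertices of that block that falsify the literal. The $x_j$ need not be distinct.

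Let $G_0$ be the chordal graph with one maximal clique for each clause, consisting of $A\cup X$ and the vertices of that clause. Call the following cliques of $G_0$ *templates*, as $x$ ranges over $X$ and $j$ over the literals of all clauses:

$$A,\qquad A\cup\{x\},\qquad Y_j\cup\{z_j,u_j,x_j\},\qquad\{v,u_j,x_j\}.$$

Obtain $G$ by adding, for each template $C$, a vertex $p_C$ joined to $C$ by edges of weight $0$.

*The weights.* The edges of $G_0$ are of three kinds.

- The *optional* edges are those from each block vertex to its owner, of weight $-1$; the edges $u_jx_j$, of weight $0$; and the edges $vu_j$ and $vx_j$, of weight $b+1$.
- The *required* edges are those inside $A$, the remaining edges between $A$ and $X$, and the edges from $u_j$ to $Y_j\cup\{z_j\}$. They have weight $M$.
- All other edges are *forbidden*, and have weight $-M$.

Here $M$ is one more than the sum of the absolute values of the optional weights. Let $M_0$ be the total required weight, and put

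$$\tau=M_0-b+sr+2g(b+1).$$

*Proof of (a).* Let $H$ be chordal with $w(H)\ge\tau$. Omitting a required edge or using a forbidden one would give $w(H)\le M_0-b-1$, so $H$ does neither. Call a block vertex *selected* if it is not adjacent to its owner, and let $\sigma\le b$ be the number selected. Then

$$w(H)=M_0-b+\sigma+(b+1)\sum_v\deg(v),$$

where the sum is over the vertices $v$ of the clauses, and degrees count only edges of $H$ that lie in $G_0$.

If $v$ had two neighbours $x,x'\in X$, then $v,x,z_0,x'$ would be a hole. If it had two neighbours $u_j,u_{j'}$, then $v,u_j,z_j,z_{j'},u_{j'}$ would be a hole. So $\deg(v)\le2$. The inequality $w(H)\ge\tau$ now forces $\deg(v)=2$ for every clause, and $\sigma\ge sr$.

Let $u_j$ and $x\in X$ be the two neighbours of $v$. The only possible chord of the cycle $v,u_j,z_j,x$ is $u_jx$. So this edge is present and $x=x_j$. For $a\in Y_j$, the only possible chord of the cycle $u_j,a,z_0,x_j$ is $ax_j$. So no vertex of $Y_j$ is selected. Thus every clause has a literal that no selected vertex falsifies.

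Applied to the clauses $y\vee\neg y$, this shows that each block has at most one selected vertex. Since $\sigma\ge sr$, each has exactly one. Together the selected vertices give an assignment satisfying $\psi$.

*Proof of (b).* Select the block vertices of a satisfying assignment, and choose a true literal in each clause. Build $H_0\subseteq G_0$ from the clique $A$ as follows.

1. Join each $x\in X$ to all of $A$ except the $r$ selected vertices in its own blocks.
2. Join each $u_j$ to $Y_j\cup\{z_j\}$, and also to $x_j$ if its literal was chosen.
3. Join each $v$ to $u_j$ and $x_j$ for the chosen literal.

Each new vertex is joined to a clique, so $H_0$ is chordal. Its weight is $\tau$. By this construction, every maximal clique of $H_0$ is a template less at most $r$ vertices. Also, every template $C$ contains a clique of $H_0$ that omits at most two of its vertices. Join $p_C$ to such a clique, and call the result $H$.

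Each set $C\cup\{p_C\}$ is a maximal clique of $G$. A maximal clique of $H$ either contains some $p_C$ or is a maximal clique of $H_0$. It is therefore one of these sets less at most $\max\{2,r+1\}=r+1$ vertices, which is (D1).

For (D2), it suffices to remove two vertices from $C\cup\{p_C\}$. From any other maximal clique of $G$, removing at most $s+q+1$ vertices leaves $A$. □

**Lemma 13.** *Let $G$ be chordal, with integer edge weights $|w_e|\le M$, where $1\le M\le n^{O(1)}$. In polynomial time we can find a rational $\lambda>0$ and a Gaussian $P$ that factors over $G$ and has a rational precision matrix, with the following property. For chordal subgraphs $H,H'$, the function*

$$f(H)=D(P\|P_H)+\lambda|E(H)|\tag{3}$$

*satisfies $f(H)<f(H')$ whenever $w(H)>w(H')$.*

*Proof.* Choose rationals $a_e\ge0$ with $|a_e^2-(w_e+M)|\le 1/(8n^2)$. Let $A$ be the symmetric matrix with entries $a_e$ on the edges of $G$ and zeros elsewhere. Its operator norm is at most $\rho=n(M+1)$. Let $\varepsilon>0$ satisfy $\delta=\varepsilon\rho\le1/4$, and let $P$ be centred with precision matrix $I-\varepsilon A$.

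The covariance is $\Sigma=I+\varepsilon A+\varepsilon^2A^2+O(\delta^3)$ in operator norm. For $C\subseteq V$, put $\Delta=\Sigma_C-I$, so that $\|\Delta\|\le\frac43\delta\le\frac13$. Then

$$\begin{aligned}\log\det\Sigma_C&=\operatorname{tr}\Delta-\tfrac12\operatorname{tr}\Delta^2+O(n\delta^3)\\&=\varepsilon^2\sum_{v\in C}(A^2)_{vv}-\varepsilon^2\sum_{e\subseteq C}a_e^2+O(n\delta^3),\end{aligned}$$

with absolute implied constants.

Substitute $h(C)=\frac12\log\det\Sigma_C+\frac{|C|}2(1+\log2\pi)$ into (1), which has at most $2n$ terms. The contributions of each vertex and of each edge of $H$ cancel, leaving

$$D(P\|P_H)=\frac{\varepsilon^2}2\sum_{e\in E\setminus E(H)}a_e^2+O(n^2\delta^3).$$

Take $\lambda=\varepsilon^2M/2$, and let $\varepsilon$ be a small enough rational constant times $n^{-2}\rho^{-3}$. Then $2f(H)/\varepsilon^2$ is within $1/4$ of $\sum_{e\in E}(w_e+M)-w(H)$. The weights are integers, so the claim follows. □

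The Strong Exponential Time Hypothesis (SETH) [14] says that for every $\eta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 14.** *Let the objective be either $-w(H)$, with polynomially bounded integer weights, or the Gaussian objective (3).*

*(a) Assume SETH. For every $\eta\in(0,1)$ and all sufficiently large fixed $d$, the objective cannot be minimized over $\mathcal H_d$ in time $O(n^{(1-\eta)d^2})$.*

*(b) Minimization is NP-hard over the chordal subgraphs that are required to satisfy only (D1), with $d=2$. The same is true if only (D2) is required, with $d=5$.*

*Both parts remain true if the algorithm may return any chordal subgraph that is at least as good as the best member of the class.*

*Proof.* Suppose that the class contains the subgraph of Lemma 12(b) whenever $\psi$ is satisfiable. By Lemmas 12 and 13, the returned graph then has weight at least $\tau$ exactly when $\psi$ is satisfiable.

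(a) Take $q\ge2$ from SETH for $\eta/2$. Put $r=d-1$, $s=d-q-1$ and $\ell=\lceil N/(sr)\rceil$. The subgraph of Lemma 12(b) then lies in $\mathcal H_d$. There are $O(N^q)$ distinct clauses, so $n=O(2^{N/(sr)})$ for fixed $d$ and $q$.

The construction takes time $O(n^{\kappa'})$ for an absolute constant $\kappa'$. For large $d$, both $\kappa'$ and $(1-\eta)d^2$ are at most $(1-\eta/2)sr$. We would therefore decide $q$-SAT in time $O(2^{(1-\eta/2)N})$, contrary to the choice of $q$.

(b) Take $q=3$ and $\ell=1$. Use $(s,r)=(N,1)$ for the first claim and $(s,r)=(1,N)$ for the second. Both reductions from 3-SAT are polynomial. □

### 6.3 The number of maximal cliques in a trace

The Exponential Time Hypothesis (ETH) implies that a maximum independent set of a graph $\Gamma$ cannot be found in time $2^{o(|V(\Gamma)|+|E(\Gamma)|)}$ [13].

**Proposition 15.** *Under ETH, the problem of Theorem 7 cannot be solved in time $2^{o(c)}(Ln)^{O(1)}$, even when every list has at most two members.*

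*Proof.* Form a clique on $E(\Gamma)\cup\{z,z'\}$, and permit only the edgeless trace on it. For each $a\in V(\Gamma)$, add a vertex $p_a$ joined to $z$ and to the edges of $\Gamma$ at $a$. On the clique containing $p_a$, permit the edgeless trace at cost $0$, and the spanning star centred at $p_a$ at cost $-1$.

Every choice of traces gives a bipartite graph, which is chordal exactly when it is a forest. This happens exactly when the vertices $a$ whose stars are chosen are independent in $\Gamma$. Here $c\le|E(\Gamma)|+2$, while $L$ and $n$ are linear in the size of $\Gamma$. □
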